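# A Short Proof of Revenue Optimality for Efficient Auctions with Artificial Competition

Claude

*Autonomous unpublished manuscript*

**Abstract**

An efficient combinatorial auction can earn more if it is allowed to overcharge bidders, provided it does so rarely and by a limited amount. The main theorem of Balcan, Prasad, and Sandholm (2025) describes the best such auction in terms of an artificial competitor for each bidder. We give a short, self-contained proof that does not invoke revenue equivalence. First, the statement needs a correction. The cap on overcharge probability must hold *conditionally* on the other bids, which is how the original proof uses it. With the unconditional cap of the original definition the theorem is false, and we give a counterexample. Next, we prove the conditional theorem for every prior, with payments that are optimal almost surely and not only in expectation. Finally, we derive the optimal auction under the unconditional cap when the other bidders' types have an atomless distribution.

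## 1 Introduction

A seller who must allocate efficiently can raise revenue only through prices. Balcan, Prasad, and Sandholm (2025), henceforth BPS, allow a price to exceed the bidder's value by at most $\kappa$ and with probability at most $1-\pi$. Their Theorem 3.4 says that the seller should price each bidder against the weaker of two artificial competitors, one for each cap.

Their proof constructs a competitor through a continuity argument for measures and identifies it with the solution of an optimization problem over sets. It then imports the revenue equivalence theorem and rules out higher prices by a perturbation argument in two cases. We ask: *how much of this does the result need?* Two elementary facts suffice. A continuous function with finitely many values on a connected set is constant, and a bounded random variable has a largest quantile at each level.

### Summary of Contributions and Related Work

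**A direct proof** Once the other bids are fixed, a bidder's prices are determined by a single number, and each cap is an upper bound on that number. The smaller bound is optimal (Theorem 3.2). We prove all of this from the definitions.

**The correct statement** BPS define overcharge probability over the whole type profile, but their proof applies the cap at one fixed profile of the other bidders. We prove the theorem for that conditional constraint. The printed version cannot be proved, since it fails on an instance from their own paper (Example 3.3). Section 4 supplies a replacement for it and is not needed for the main proof.

**Related work** The auction family and the form of the optimal auction are due to BPS, whose proof is the only earlier one we know. Pricing against a weakest type goes back to Krishna and Perry (1998) and Balcan, Prasad, and Sandholm (2023).

The first paragraph of our proof establishes the uniqueness of Groves payments, a classical result (Green and Laffont 1977; Holmström 1979). BPS obtain it from Vohra (2011, Theorem 4.3.1). The role of connectedness when there are finitely many outcomes is known from Nisan (2007), who compares prices across pairs of neighboring outcomes, and from Chung and Olszewski (2007). Both ingredients of our argument also have precedents. That the pivot term depends on a report only through the allocation is a form of the taxation principle; see Prasad, Balcan, and Sandholm (2025, Lemma 4.1). Apt and Heering (2022) use the continuity of the difference of two payment rules to join intervals on which that difference is constant. We combine these observations directly, with no derivatives and no comparison of neighboring outcomes.

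Section 4 uses the multiplier method of Everett (1963) on a problem of the kind studied by Aumann and Perles (1965).

## 2 Problem Formulation, $\boldsymbol f$-VCG Auctions, and Overcharge Caps

There are $n$ bidders and a finite set $\Gamma$ of feasible allocations $\boldsymbol S=(S_1,\dots,S_n)$. Bidder $i$'s type $v_i$ is the vector of her values for bundles, and some feasible allocation gives her a nonempty bundle. The profile $\boldsymbol v$ is drawn from a Borel distribution $D$ on a compact convex set $\Theta$. Types may be correlated. The optimal welfare is $w(\boldsymbol v)=\max_{\boldsymbol S\in\Gamma}\sum_j v_j(S_j)$.

**Auctions** An auction is a Borel map from profiles to allocations $\boldsymbol S(\boldsymbol v)$ and prices $p_i(\boldsymbol v)$. It is *efficient* if its allocation always attains $w(\boldsymbol v)$. As in BPS, the auctions being compared share one efficient allocation rule, whose tie-breaking is arbitrary. An auction is *incentive compatible (IC)* if no bidder can increase her value minus her price by a misreport that keeps the profile in $\Theta$.

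Bidder $i$'s *overcharge* is $o_i(\boldsymbol v)=p_i(\boldsymbol v)-v_i(S_i(\boldsymbol v))$. Fix $\pi\in(0,1]$ and $\kappa\ge0$. Following BPS, we assume that $\kappa$ is *acceptable*: overcharges up to $\kappa$ are always accepted, so payments equal prices.

**Fixing the other bids** Given $i$ and $\boldsymbol v_{-i}$, write
$$X=\{x:(x,\boldsymbol v_{-i})\in\Theta\},\qquad W(x)=w(x,\boldsymbol v_{-i}),\qquad \underline w=\min_{x\in X}W(x).$$
We consider only those $\boldsymbol v_{-i}$ for which $X$ is nonempty. Let $\mu$ be a fixed version of the conditional distribution of $v_i$ on $X$. The types competitive with $x$ form the set $C(x)=\{y\in X:W(y)\ge W(x)\}$. We call a valuation *stronger* if it has larger $W$.

A *$\kappa$-competitor* is a valuation $v_i^\kappa$, not necessarily in $X$, with $W(v_i^\kappa)=\underline w+\kappa$. One is obtained by continuously raising a weakest type's bid on a nonempty feasible bundle.

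**$\boldsymbol f$-VCG auctions** Given competitors $f_i(\boldsymbol v_{-i})$, the $\boldsymbol f$-VCG auction allocates efficiently and charges
$$p_i^{\boldsymbol f}(\boldsymbol v)=W(f_i(\boldsymbol v_{-i}))-\sum_{j\ne i}v_j(S_j(\boldsymbol v)).$$
The first term is the *pivot*. A bidder's utility is the true welfare of the chosen allocation minus a pivot that she cannot affect, so the auction is IC.

**Relaxed individual rationality** There are two ways to cap the overcharge probability.

**Definition 2.1.** Suppose that $o_i\le\kappa$ on $\Theta$ for all $i$. The auction is

- *ex ante $(\pi,\kappa)$-IR* if $\Pr_D[o_i>0]\le1-\pi$ for all $i$;
- *conditionally $(\pi,\kappa)$-IR* if $\mu\{x:o_i(x,\boldsymbol v_{-i})>0\}\le1-\pi$ for all $i$ and almost all $\boldsymbol v_{-i}$.

The first notion is Definition 3.3 of BPS. The second implies the first by averaging.

## 3 Revenue-Optimal Efficient Auctions

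We begin with the original statement, in our notation.

**Claim 3.1** (BPS, Theorem 3.4). *Let $v_i^\pi\in X$ satisfy $\mu(C(v_i^\pi))=\pi$, and let $f_i(\boldsymbol v_{-i})$ be the weaker of $v_i^\pi$ and $v_i^\kappa$. Among efficient, IC, $(\pi,\kappa)$-IR auctions, the $\boldsymbol f$-VCG auction maximizes each bidder's expected payment.*

### The Conditional Cap

A type with $\mu(C(x))=\pi$ need not exist when $W$ has atoms. The following formulation covers that case too.

**Theorem 3.2.** *There is a strongest type $v_i^\pi$ among those $x\in X$ with $\mu(C(x))\ge\pi$. Let $f_i(\boldsymbol v_{-i})$ be the weaker of $v_i^\pi$ and $v_i^\kappa$. The $\boldsymbol f$-VCG auction is efficient, IC, and conditionally $(\pi,\kappa)$-IR. Every auction with these three properties satisfies*
$$p_i(v_i,\boldsymbol v_{-i})\le p_i^{\boldsymbol f}(v_i,\boldsymbol v_{-i})$$
*for every $i$, almost every $\boldsymbol v_{-i}$, and every $v_i\in X$. In particular, the $\boldsymbol f$-VCG auction maximizes each bidder's expected payment, and hence expected revenue.*

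*Proof.* Take any efficient IC auction and fix $i$ and $\boldsymbol v_{-i}$. Write $\boldsymbol S(x)$, $p(x)$, and $o(x)$ for the allocation, $i$'s price, and $i$'s overcharge at type $x\in X$. By efficiency,
$$h(x):=o(x)+W(x)=p(x)+\sum_{j\ne i}v_j(S_j(x)).\tag{1}$$
Two types with the same allocation pay the same price, since otherwise one would imitate the other. So the pair $(\boldsymbol S(x),p(x))$ takes finitely many values, and so does $h$. By IC,
$$-o(x)=\max_{y\in X}\,\bigl[x(S_i(y))-p(y)\bigr].$$
Thus $-o$, like $W$, is a maximum of finitely many affine functions, and $h=o+W$ is continuous. Since $X$ is connected, $h$ is a constant.

The function $G(t)=\mu\{W\ge t\}$ is nonincreasing and left-continuous. It equals $1$ at $\underline w$ and vanishes above $\max_XW$. So there is a largest $q$ with $G(q)\ge\pi$, and $q$ lies in the interval $W(X)$. Since $\mu(C(x))=G(W(x))$, the type $v_i^\pi$ exists and $W(v_i^\pi)=q$.

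Because $o=h-W$, the largest overcharge is $h-\underline w$, and the conditional probability of no overcharge is $G(h)$. The two caps therefore hold at $\boldsymbol v_{-i}$ if and only if
$$h\le\min\{\underline w+\kappa,\ q\}.\tag{2}$$
For the $\boldsymbol f$-VCG auction, $h$ is the pivot, which equals the right side of (2). So this auction meets both caps, and by (1) no auction meeting them charges any type more. $\square$

The routine check that these prices are Borel is in App. A.

**Agreement with the original competitor** Suppose some $x\in X$ has $\mu(C(x))=\pi$, as Claim 3.1 assumes. Then $W(x)\le q$, so $\pi=G(W(x))\ge G(q)\ge\pi$. Hence our $v_i^\pi$ is one of the choices that Claim 3.1 allows, and the relatively open set $\{y\in X:W(x)<W(y)<q\}$ has measure zero.

If $\mu$ has full support on $X$, which the open-ball step of the original proof uses, this set must be empty. Since $W(X)$ is an interval, it follows that $W(x)=q$. *Every* choice allowed by Claim 3.1 then gives the auction of Theorem 3.2.

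Without full support, an arbitrary choice can be suboptimal. Consider one bidder and one item, with $\Theta=[1,4]$, $D$ uniform on $[1,2]\cup[3,4]$, $\pi=1/2$, and $\kappa=2$. Claim 3.1 allows both the price $2$ and the price $3$.

### Failure Under the Ex Ante Cap

The original proof finds one $\boldsymbol v_{-i}$ at which a more profitable auction violates a cap. A violation of the probability cap at that profile does not contradict the ex ante constraint, because the auction can compensate at other profiles. The instance in Example 3.5 of BPS shows that doing so can be profitable.

**Example 3.3.** Two bidders each want one of two items. Their values for the items are $v_1=(x,1-x)$ and $v_2=(y,1-y)$, where $x$ and $y$ are independent and uniform on $[0,1]$. Let $\pi=1/2$ and $\kappa=1$, with all overcharges accepted. The type space is compact and convex, and all conditional distributions have full support.

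Here $w=1+|x-y|$ and $\underline w=1$. Given $y$, a pivot $1+t$ with $t\ge0$ overcharges bidder 1 with probability $\min\{t,y\}+\min\{t,1-y\}$. Claim 3.1 sets this probability to $1/2$, which gives
$$t(y)=\max\{1/4,\ |y-1/2|\},\qquad \mathbb E[t]=5/16.$$

Instead, give bidder 1 the competitor $(1,0)$ when $y\le1/2$ and the competitor $(y,1-y)$ otherwise, and leave bidder 2's prices unchanged. The new pivot is $1+t'(y)$, where $t'(y)=1-y$ for $y\le1/2$ and $t'(y)=0$ otherwise. Bidder 1 is overcharged only when $y\le1/2$, and never by more than $1$. So the new auction is efficient, IC, and ex ante $(1/2,1)$-IR. But
$$\mathbb E[t']=\int_0^{1/2}(1-y)\,dy=3/8.$$
It earns $1/16$ more, so Claim 3.1 is false under the ex ante cap.

### Beyond Convexity and Fixed Tie-Breaking

The proof of Theorem 3.2 uses convexity only to ensure that $X$ is connected. It therefore applies to every compact $\Theta$ with connected sections. Moreover, neither the identity $o=h-W$ nor the bound (2) depends on tie-breaking. Since revenue equals $w+\sum_i o_i$, the $\boldsymbol f$-VCG auction is also revenue optimal against auctions that break ties differently.

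## 4 Optimal Competition Under the Ex Ante Cap

Under the ex ante cap, the seller has one budget of overcharge probability to spread across all profiles $z=\boldsymbol v_{-i}$. We now show the dependence on $z$ by a subscript. For a markup $s\in[0,\kappa]$, let $g_z(s)=G_z(\underline w_z+s)$ be the conditional probability of no overcharge. The two caps coincide when $\pi=1$, so assume $\pi<1$.

**Theorem 4.1.** *Suppose that each $\boldsymbol v_{-i}$ has an atomless distribution. For each $i$ there are $\lambda\ge0$ and a Borel function $t$ such that*
$$t(z)\in\operatorname*{argmax}_{s\in[0,\kappa]}\,[s+\lambda g_z(s)],\qquad \mathbb E[g_z(t(z))]\ge\pi,$$
*with equality in the second condition if $\lambda>0$. For any such choices, the $\boldsymbol f$-VCG auction with pivots $\underline w_z+t(z)$ maximizes each bidder's expected payment subject to efficiency, IC, and ex ante $(\pi,\kappa)$-IR.*

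*Proof sketch.* The multiplier $\lambda$ puts a price on overcharge probability, which separates the problem across profiles. We choose $\lambda$ to minimize the resulting upper bound, and use atomlessness to break ties so that the bound is attained. The full proof is in App. B. $\square$

## 5 Conclusions and Future Research

Under the conditional cap, the optimality of the BPS auction comes down to the single inequality (2). Under the ex ante cap that auction can be suboptimal, and for atomless priors one multiplier per bidder determines an optimal replacement. A natural next question is whether this multiplier can be learned from samples as efficiently as BPS learn their competitors.

## A Measurability Details From Section 3

The set $\{z:\underline w_z\le t\}$ is a projection of the compact set $\{\boldsymbol v\in\Theta:w(\boldsymbol v)\le t\}$, so $\underline w_z$ is Borel in $z$. The function $G_z(t)$ is jointly Borel, being the integral of a Borel indicator against a probability kernel. Since $\{z:q_z\ge t\}=\{z:G_z(t)\ge\pi\}$, the function $q_z$ is Borel as well. Prices depend on the competitor only through the pivot $\min\{\underline w_z+\kappa,q_z\}$, so they are Borel.

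For an arbitrary efficient IC auction, the constant in (1) is Borel in $z$, because it equals $\int(o_i+w)(x,z)\,d\mu_z(x)$.

## B Omitted Proof From Section 4

We use two standard facts.

- If $K\subset\mathbb R^2$ is nonempty and compact, the right and left derivatives of $\lambda\mapsto\max_{(s,r)\in K}(s+\lambda r)$ are, respectively, the largest and smallest $r$ among the maximizers (Danskin 1967).
- A finite atomless measure takes every value between zero and its total mass (Sierpiński 1922).

*Proof of Theorem 4.1.* We first prove optimality. The proposed auction is feasible because $t\le\kappa$ and $\mathbb E[g_z(t)]\ge\pi$. By the first paragraph of the proof of Theorem 3.2, any feasible auction has pivots $\underline w_z+s(z)$, and the cap on magnitude gives $s\le\kappa$. Raising negative values of $s$ to zero increases payments and overcharges nobody, so assume $s\ge0$. Then $\mathbb E[g_z(s)]\ge\pi$, and
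$$\mathbb E[s]\le\mathbb E[s+\lambda g_z(s)]-\lambda\pi\le\mathbb E[t+\lambda g_z(t)]-\lambda\pi=\mathbb E[t].$$
By (1), this is the required comparison of expected payments.

We now prove existence. For $\lambda\ge0$, let $\varphi_z(\lambda)=\max_{s\in[0,\kappa]}[s+\lambda g_z(s)]$. The function $g_z$ is nonincreasing and left-continuous, hence upper semicontinuous. So there are least and greatest maximizers $t^-(z)$ and $t^+(z)$.

These functions are Borel in $z$. By left-continuity, the maximum over any $[a,b]\subseteq[0,\kappa]$ is a supremum over $a$ and the rationals in $[a,b]$, so it is Borel. Also, $t^-\le b$ exactly when the maximum over $[0,b]$ equals $\varphi_z(\lambda)$, and $t^+\ge a$ exactly when the maximum over $[a,\kappa]$ does.

Apply the first fact to $K=\{(s,r):0\le s\le\kappa,\ 0\le r\le g_z(s)\}$. The right derivative of $\varphi_z$ is $g_z(t^-)$, and for $\lambda>0$ its left derivative is $g_z(t^+)$.

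Each $\varphi_z$ is $1$-Lipschitz, so $\Phi(\lambda)=\mathbb E[\varphi_z(\lambda)]-\lambda\pi$ is continuous. Since $g_z(0)=1$, we have $\Phi(\lambda)\ge\lambda(1-\pi)$, so $\Phi$ has a minimizer $\lambda\ge0$. At this minimizer, taking one-sided derivatives by dominated convergence gives
$$\mathbb E[g_z(t^-)]\ge\pi,\qquad\text{and, if }\lambda>0,\qquad\mathbb E[g_z(t^+)]\le\pi.$$

If $\lambda=0$, take $t=t^-$. Otherwise, consider the finite atomless measure
$$A\mapsto\mathbb E\bigl[(g_z(t^-)-g_z(t^+))\mathbf 1_A(z)\bigr].$$
By the second fact, it takes the value $\pi-\mathbb E[g_z(t^+)]$ on some Borel set $A$. Setting $t=t^-$ on $A$ and $t=t^+$ elsewhere gives $\mathbb E[g_z(t)]=\pi$. $\square$
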